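\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\AMISE}{\operatorname{AMISE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Weak-Curvature AMISE Expansion for Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The second-order expansion of the mean integrated squared error of a kernel density estimator holds whenever the density and its weak second derivative are square integrable. This paper gives a short proof that works directly from the definition of the weak derivative. By linearity, the kernel may be taken nonnegative. One scalar Taylor formula then shows that the rescaled bias converges against test functions and that its norm never exceeds the norm of its limit. Expanding a square turns these two facts into convergence in $L^2$. The proof needs no Fourier transform, mollification, continuity of translations, or Taylor formula for Sobolev functions. It yields the theorem of Kabgani and Lotfian in full, including signed and asymmetric kernels. The same idea proves their multivariate expansion without the assumption of a Lipschitz gradient.
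\end{abstract}

\noindent\textbf{Keywords:} Kernel density estimation, AMISE, weak derivative, weak convergence

\noindent\textbf{MSC 2020:} Primary 62G07, 62G20; secondary 41A35, 46E35.

\section{Introduction}\label{sec:introduction}

Consider an independent sample $X_1,\ldots,X_n$ from a probability density $f$ on $\R$. Given a kernel $K$ and a bandwidth $h>0$, the estimator of Rosenblatt \cite{Rosenblatt1956} and Parzen \cite{Parzen1962} is
\[
\widehat f_h(x):=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x):=\frac1hK\Bigl(\frac xh\Bigr).
\]
Its Mean Integrated Squared Error (MISE) is $\E\int(\widehat f_h-f)^2$. Bandwidth selection usually starts from the asymptotic version of this risk,
\begin{equation}\label{eq:amise}
\AMISE(h):=\frac{h^4}{4}\mu_2(K)^2R(f'')+\frac{R(K)}{nh},
\end{equation}
where $R(g):=\int g^2$ and $\mu_j(K):=\int u^jK(u)\,du$; see \cite{WandJones1995}. The main theorem of Kabgani and Lotfian \cite[Theorem~4.3]{KabganiLotfian2026} justifies \eqref{eq:amise} when $f$ and its weak second derivative $f''$ lie in $L^2(\R)$. The variance is given by an exact formula, so the substance of the theorem is the bias limit
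\begin{equation}\label{eq:goal}
\frac{K_h*f-f}{h^2}\longrightarrow\frac{\mu_2(K)}{2}f''\qquad\text{in }L^2(\R)\text{ as }h\to0.
\end{equation}

Three routes to the expansion are established. The first applies an integral Taylor formula to $f$ and controls the remainder by Minkowski's integral inequality and the continuity of translations in $L^2$. It is followed in \cite{KabganiLotfian2026}, and earlier by Tsybakov \cite[Propositions~1.6 and~A.1]{Tsybakov2009}, who obtains essentially the same theorem for $\mu_2(K)\ne0$. The second writes the bias as the convolution of $f''$ with an associated kernel and invokes the theorem on approximate identities; see \cite{BretagnolleHuber1979,DevroyeGyorfi1985} for this device. The third, and the shortest we know, passes to Fourier transforms through Plancherel's theorem; see \cite{HjortUshakov1999,WatsonLeadbetter1963} for the risk formula, and \cite{ButzerNessel1971} and \cite[Lemma~3.1]{AbelsHurm2023} for limits of the type \eqref{eq:goal}. Each route first converts the weak derivative into a representation of the bias, and each relies on a further theorem about $L^2$.

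Our aim is to remove both steps. For a nonnegative kernel, the familiar upper bound on the integrated squared bias already has the exact asymptotic constant. In a Hilbert space, a family that converges weakly, and whose norms do not exceed the norm of the limit, converges strongly. It therefore suffices to check \eqref{eq:goal} against one test function at a time, which is a calculus exercise, and the same exercise supplies the upper bound. Signed kernels follow because the convergence is preserved under differences of kernels.

The ingredients have their own history. The upper bound appears in \cite[Theorem~3.4]{KabganiLotfian2026}, and for nonnegative kernels it also follows from \cite[(2.8) and Lemma~3]{HjortUshakov1999}. Expanding a smooth test function is the device of the Lindeberg--Trotter proof of the central limit theorem \cite{Trotter1959}, and Gin\'e and Nickl \cite{GineNickl2008} bound the bias of $\int\widehat f_h\varphi$ through the smoothness of a convolution of $f$ with $\varphi$. The Hilbert-space fact is the Radon--Riesz property \cite[Proposition~3.32]{Brezis2011}, whose one-line proof is included below. It is used in the same way for Yosida approximations in \cite[Chapter~II]{Brezis1973}. We have not seen these ingredients combined to obtain the AMISE constant, and only this proof is offered as new.

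The paper provides the following.
\begin{itemize}
\item A complete proof of \cite[Theorem~4.3]{KabganiLotfian2026} in which the only approximation result is the density of test functions in $L^2$.
\item A proof along the same lines of the multivariate expansion \cite[Theorem~6.4]{KabganiLotfian2026}, with its hypothesis $f\in C^{1,1}(\R^d)$ omitted.
\end{itemize}

Section~\ref{sec:preliminaries} states the assumptions. Section~\ref{sec:bias} proves the bias limit. Section~\ref{sec:amise} deduces the expansion and compares the argument with earlier ones. Section~\ref{sec:multivariate} treats higher dimensions, and Section~\ref{sec:discussion} comments on the scope of the method.

\section{Preliminaries}\label{sec:preliminaries}

Functions are real valued, and integrals without limits extend over the whole space. The inner product and norm of $L^2$ are written $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$. The two assumptions below are those of \cite[Theorem~4.3]{KabganiLotfian2026}.

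\subsection{Kernel assumptions}

\begin{assumption}[\textbf{Kernel}]\label{ass:kernel}
We require of $K:\R\to\R$ that
\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} $K\in L^1(\R)\cap L^2(\R)$;
\item\label{K2} $\mu_0(K)=1$;
\item\label{K3} $\mu_1(K)=0$;
\item\label{K4} $\int u^2|K(u)|\,du<\infty$.
\end{enumerate}
\end{assumption}

For any $K\in L^2(\R)$, Tonelli's theorem gives
\begin{equation}\label{eq:second-moment}
\int\E\bigl[K_h(x-X_1)^2\bigr]\,dx=\frac{R(K)}{h}.
\end{equation}
Hence $(K_h*f)(x)=\E K_h(x-X_1)$ exists for almost every $x$. A squared mean is at most the second moment, so $K_h*f\in L^2(\R)$.

\subsection{Test functions and weak second derivatives}

A \emph{test function} is an infinitely differentiable function with compact support.

\begin{assumption}[\textbf{Weak curvature}]\label{ass:density}
The density $f$ lies in $L^2(\R)$, and there is a function $f''\in L^2(\R)$ with
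\begin{equation}\label{eq:weak}
\ip{f}{\varphi''}=\ip{f''}{\varphi}\qquad\text{for all test functions }\varphi.
\end{equation}
\end{assumption}

Test functions are dense in $L^2(\R)$. No smoothing argument is needed for this: step functions are dense, and the indicator of a bounded open interval is a bounded pointwise limit of test functions supported in it. With boxes in place of intervals, the same holds in $\R^d$. In particular, the norm of $g\in L^2$ is the supremum of $\ip{g}{\varphi}$ over test functions with $\|\varphi\|_2=1$.

\section{Bias under Weak Curvature}\label{sec:bias}

The normalization \ref{K2} is left out of the next statement, so that the admissible kernels form a vector space.

\begin{proposition}[\textbf{Limit of the rescaled bias}]\label{prop:bias}
Let $K$ satisfy \ref{K1}, \ref{K3} and \ref{K4}, and let $f$ satisfy Assumption~\ref{ass:density}. Put
\[
A_h:=\frac{K_h*f-\mu_0(K)f}{h^2},\qquad A:=\frac{\mu_2(K)}{2}f''.
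\]
Then $A_h\to A$ in $L^2(\R)$ as $h\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction to $K\ge0$.} The function $S(u):=|K(u)|+|K(-u)|$ is even, so $S$ and $S+K$ are nonnegative functions satisfying \ref{K1}, \ref{K3} and \ref{K4}. Their difference is $K$. Since $A_h$ and $A$ are linear in $K$, we may assume $K\ge0$.

\smallskip
\emph{Step 2: Testing.} Fix a test function $\varphi$ and set $\Phi(s):=\int f(x)\varphi(x+s)\,dx$. As $f$ is integrable and each derivative of $\varphi$ is bounded, $\Phi$ is smooth and may be differentiated under the integral sign. By \eqref{eq:weak} and the Cauchy--Schwarz inequality,
\[
\Phi''(s)=\ip{f''}{\varphi(\cdot+s)},\qquad|\Phi''(s)|\le\|f''\|_2\|\varphi\|_2.
\]
Fubini's theorem gives $\ip{K_h*f}{\varphi}=\int K(u)\Phi(hu)\,du$, so by \ref{K3},
\[
\ip{A_h}{\varphi}=\int K(u)\,\frac{\Phi(hu)-\Phi(0)-hu\,\Phi'(0)}{h^2}\,du.
\]
By Taylor's theorem, the fraction equals $\frac12u^2\Phi''(\xi)$ for some $|\xi|\le h|u|$. It is therefore at most $\frac12u^2\|f''\|_2\|\varphi\|_2$ in absolute value, and it tends to $\frac12u^2\ip{f''}{\varphi}$. Integrating against $K\ge0$, with dominated convergence for the limit, we obtain
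\begin{equation}\label{eq:two-facts}
|\ip{A_h}{\varphi}|\le\|A\|_2\|\varphi\|_2,\qquad\ip{A_h}{\varphi}\to\ip{A}{\varphi}.
\end{equation}

\smallskip
\emph{Step 3: Expanding a square.} The first part of \eqref{eq:two-facts} says that $\|A_h\|_2\le\|A\|_2$. With the second part, this gives for every test function $\varphi$
\[
\|A_h-\varphi\|_2^2\le\|A\|_2^2-2\ip{A_h}{\varphi}+\|\varphi\|_2^2\longrightarrow\|A-\varphi\|_2^2.
\]
Thus $\limsup_{h\to0}\|A_h-A\|_2\le2\|A-\varphi\|_2$, which can be made arbitrarily small by the choice of $\varphi$.
\end{proof}

\begin{remark}[\textbf{Role of positivity}]
For a signed kernel the inequality $\|A_h\|_2\le\|A\|_2$ can fail: when $\mu_2(K)=0$, it would force the bias to vanish identically. The proof uses this inequality only for $S$ and $S+K$. What passes to their difference is the convergence $A_h\to A$.
\end{remark}

\section{The AMISE Expansion}\label{sec:amise}

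It remains to insert Proposition~\ref{prop:bias} into the standard bias--variance decomposition.

\begin{theorem}[\textbf{Weak-curvature AMISE expansion}]\label{thm:main}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:density}, as $h\to0$ and uniformly in $n\ge1$,
\begin{equation}\label{eq:main}
\MISE(\widehat f_h)=\frac{h^4}{4}\mu_2(K)^2R(f'')+\frac{R(K)}{nh}+o(h^4)+O(n^{-1}).
\end{equation}
Consequently, along any sequence $h=h_n\to0$,
\begin{equation}\label{eq:main-short}
\MISE(\widehat f_h)=\AMISE(h)+o\bigl(h^4+(nh)^{-1}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
For almost every $x$, the variable $\widehat f_h(x)$ is an average of $n$ independent square-integrable copies of $K_h(x-X_1)$, whose mean is $f(x)+h^2A_h(x)$ by \ref{K2}. Integrating its squared bias and its variance, and using \eqref{eq:second-moment}, we find
\begin{equation}\label{eq:exact}
\MISE(\widehat f_h)=h^4\|A_h\|_2^2+\frac{R(K)}{nh}-\frac1n\|f+h^2A_h\|_2^2.
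\end{equation}
The two squared norms do not depend on $n$. By Proposition~\ref{prop:bias}, they tend to $\frac14\mu_2(K)^2R(f'')$ and $R(f)$, respectively. This proves \eqref{eq:main}, and \eqref{eq:main-short} follows from $n^{-1}=h\cdot(nh)^{-1}$.
\end{proof}

The consequences for bandwidth selection in \cite[Corollary~4.4 and Theorem~5.2]{KabganiLotfian2026} depend only on the form of \eqref{eq:amise}. We recall them for completeness, with the ratio identity used there.

\begin{corollary}[\textbf{Oracle and plug-in bandwidths}]
If also $\mu_2(K)^2R(f'')>0$, then \eqref{eq:amise} is minimized at
\[
h_*:=\left\{\frac{R(K)}{\mu_2(K)^2R(f'')\,n}\right\}^{1/5}.
\]
Let $\widehat R_n\to R(f'')$ in probability. Define $\widehat h_n$ by substituting $\widehat R_n$ for $R(f'')$ in this formula when $\widehat R_n>0$, and give it any positive value otherwise. Then $\widehat h_n/h_*$ and $\AMISE(\widehat h_n)/\AMISE(h_*)$ both tend to $1$ in probability.
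\end{corollary}

\begin{proof}
For $a>0$, substitution gives $\AMISE(ah_*)/\AMISE(h_*)=(a^4+4/a)/5$, which is at least $1$ by the arithmetic--geometric mean inequality. With probability tending to one, $\widehat h_n/h_*=\{R(f'')/\widehat R_n\}^{1/5}$, and both limits follow by continuity.
\end{proof}

\subsection{Position relative to earlier proofs}

Table~\ref{tab:comparison} lists what each route needs beyond scalar calculus, the Cauchy--Schwarz inequality, Fubini's theorem and dominated convergence.

\begin{table}[ht]
\centering
\caption{Auxiliary results used to pass from Assumption~\ref{ass:density} to the bias limit.}
\label{tab:comparison}
\smallskip
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.2\linewidth}
>{\raggedright\arraybackslash}X
>{\raggedright\arraybackslash}X@{}}
\toprule
Route & About weak derivatives & About $L^2$\\
\midrule
Taylor expansion of $f$ & Existence of $f'$; integral Taylor formula for Sobolev functions & Minkowski's integral inequality; continuity of translations\\
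\addlinespace
Associated kernel & Representation of the bias as a convolution with $f''$ & Convergence of approximate identities\\
\addlinespace
Fourier transform & Transform of a weak derivative & Plancherel's theorem; convolution theorem\\
\addlinespace
Section~\ref{sec:bias} & The definition \eqref{eq:weak} only & Density of test functions\\
\bottomrule
\end{tabularx}
\end{table}

The closest competitor is the Fourier proof. With $\mathcal F$ the Fourier transform and $q(t):=\{1-\mathcal FK(t)\}/t^2$, it rests on the identity
\[
2\pi\|A_h\|_2^2=\int|q(ht)|^2\,|\mathcal F(f'')(t)|^2\,dt.
\]
A Taylor expansion shows that $q$ is bounded and tends to $\mu_2(K)/2$ at the origin, and dominated convergence concludes. Once the identity is granted, this is about as long as Step~2 above. The identity, however, requires Plancherel's theorem and the convolution theorem. It also requires the rule $\mathcal F(f'')=-t^2\mathcal Ff$, for which \eqref{eq:weak} must be extended beyond compactly supported functions. In Section~\ref{sec:bias}, all of this is replaced by Steps~1 and~3, that is, by writing $K=(S+K)-S$ and expanding a square.

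The one approximation fact that we use comes before the others in the usual development. Continuity of translations is deduced from a density theorem, and approximate identities and Plancherel's theorem are then built on continuity of translations; see \cite[Chapter~9]{Rudin1987}. We also use density only in the $L^2$ norm. At no point is $f$ approximated in a Sobolev norm.

\section{Multivariate Extension}\label{sec:multivariate}

Now let $f$ be a density on $\R^d$, and define $\widehat f_h$ with $K_h(x):=h^{-d}K(x/h)$. Write $D^2f$ for the matrix of weak second partial derivatives. Following \cite{KabganiLotfian2026}, put
\[
M_2(K):=\int uu^\top K(u)\,du,\qquad\mathcal L_Kf:=\tr\{M_2(K)D^2f\}.
\]
Curvatures in different directions may cancel in $\mathcal L_Kf$, so we apply the argument of Section~\ref{sec:bias} to each direction before integrating against $K$.

\begin{theorem}[\textbf{Expansion under a square-integrable weak Hessian}]\label{thm:multi}
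Let $K\in L^1(\R^d)\cap L^2(\R^d)$ satisfy $\int K=1$, $\int uK(u)\,du=0$ and $\int|u|^2|K(u)|\,du<\infty$. Suppose that $f$ and all entries of $D^2f$ lie in $L^2(\R^d)$. Then, as $h\to0$ and uniformly in $n\ge1$,
\[
\MISE(\widehat f_h)=\frac{h^4}{4}\|\mathcal L_Kf\|_2^2+\frac{R(K)}{nh^d}+o(h^4)+O(n^{-1}).
\]
In particular, the remainder is $o\bigl(h^4+(nh^d)^{-1}\bigr)$.
\end{theorem}

\begin{proof}
Set $A_h:=(K_h*f-f)/h^2$ and $A:=\frac12\mathcal L_Kf$. Identities \eqref{eq:second-moment} and \eqref{eq:exact} hold with $R(K)/h^d$ in place of $R(K)/h$, so it suffices to prove that $A_h\to A$ in $L^2(\R^d)$.

Fix $u\in\R^d$ and let $a_u:=\frac12u^\top(D^2f)u$. Then $\|a_u\|_2\le C|u|^2$, where $C$ depends only on $f$. For a test function $\varphi$, the function $\Phi_u(s):=\int f(x)\varphi(x+su)\,dx$ is smooth, with $\Phi_u''(s)=2\ip{a_u}{\varphi(\cdot+su)}$. By Taylor's theorem, the linear functional
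\[
\ell_{h,u}(\varphi):=\frac{\Phi_u(h)-\Phi_u(0)-h\,\Phi_u'(0)}{h^2}
\]
satisfies $|\ell_{h,u}(\varphi)|\le\|a_u\|_2\|\varphi\|_2$ and $\ell_{h,u}(\varphi)\to\ip{a_u}{\varphi}$. The Riesz representation theorem gives $a_{h,u}\in L^2(\R^d)$ with $\ell_{h,u}(\varphi)=\ip{a_{h,u}}{\varphi}$ for all test functions. Step~3 of the proof of Proposition~\ref{prop:bias} now shows that
\[
e_h(u):=\|a_{h,u}-a_u\|_2\to0,\qquad e_h(u)\le2C|u|^2.
\]
The function $e_h$ is measurable, since it is the supremum, over test functions of norm one, of the continuous functions $u\mapsto\ell_{h,u}(\varphi)-\ip{a_u}{\varphi}$.

The term $\Phi_u'(0)$ is linear in $u$, so it integrates to zero against $K$. Fubini's theorem therefore gives
\[
\ip{A_h-A}{\varphi}=\int K(u)\,\ip{a_{h,u}-a_u}{\varphi}\,du
\]
for every test function $\varphi$. Hence $\|A_h-A\|_2\le\int|K(u)|\,e_h(u)\,du$, which tends to zero by dominated convergence.
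\end{proof}

\section{Discussion}\label{sec:discussion}

The upper bound on the integrated squared bias and its exact asymptotic constant are usually proved separately, with a finer analysis of the remainder for the constant. The argument above shows that this second analysis can be omitted. For nonnegative kernels, the bound and convergence against test functions force convergence in $L^2$, and every admissible kernel is a difference of two nonnegative functions with vanishing first moment.

The method has two limitations. Step~3 depends on the geometry of $L^2$ and does not carry over to $L^1$ risk, where the associated-kernel approach remains appropriate. As written, it also gives no rate for the $o(h^4)$ term when $f$ has additional smoothness. Finally, the consistency of the U-statistic curvature estimator in \cite[Proposition~5.3]{KabganiLotfian2026} is a separate result, independent of the expansion, and we have not revisited it.

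\end{document}
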